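\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cX}{\mathcal X}
\newcommand{\cR}{\mathcal R}
\newcommand{\tdp}{\hat\tau_{\mathrm{DP}}}
\newcommand{\Vdp}{\hat V_{\mathrm{DP}}}
\newcommand{\cost}{\operatorname{cost}}

\title{Model Agnostic Private Causal Inference at the Minimax Rate:\\ The Privacy Cost of Ensembling Is of Second Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Treatment effects are often estimated from sensitive records, with nuisance models that can only be treated as black boxes. Lebeda, Even, Bellet and Josse (2025) make such estimates differentially private by averaging models fitted on $K$ folds and adding noise of order $h=1/(K\eps)$, where $\eps$ is the privacy budget. We show that, under their assumptions, this first-order cost can be replaced by a second-order one. If the outcome and propensity ensembles have errors $r_\mu$ and $r_\pi$, a polynomial-time estimator with pure differential privacy has error $O\big(n^{-1/2}+(n\eps)^{-1}+(r_\mu+h)(r_\pi+h)\big)$. A refinement of this bound is the minimax rate, up to constants, whenever $K\eps\gtrsim\log n$. The lower bound applies to all private estimators, including those with only Gaussian or approximate privacy. We also determine the cost of not knowing the nuisance errors under pure privacy, and obtain efficient private confidence intervals.
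\end{abstract}

\section{Introduction}

Estimating an average treatment effect (ATE) from observational data requires adjustment for confounding. The standard approach fits an outcome model and a propensity model and combines them by augmented inverse propensity weighting (AIPW). Its main attraction is that the errors of the two models enter only through their product, so that flexible, slowly converging learners still permit $\sqrt n$ inference \citep{dml}.

The records used in such studies are confidential, and differential privacy (DP) offers a way to limit what an estimate reveals about them \citep{dmns}. When a registry serves many studies, each receives only a small share $\eps$ of the privacy budget. The dependence of the error on $\eps$ therefore matters as much as its dependence on the sample size $n$.

\citet{lebj} gave a private estimator that accepts arbitrary learners. They fit the models on $K$ disjoint folds, average the predictions, and add Gaussian noise. By their Theorems 1 and 2, the noise has order
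\[
h:=\frac1{K\eps},
\]
and it is negligible only if $K\eps\gg\sqrt n$. Each fold must then hold far fewer than $\sqrt n$ records. Moreover, the noise has the same order for AIPW as for the plug-in estimator. It does not benefit from the product structure.

\paragraph{Contributions.}
We show that the privacy error can be given a product structure too, and we determine its optimal size. Let $r_\mu,r_\pi$ be the errors of the two ensembles, and $s_\mu,s_\pi$ those of a single fit. When $K\eps\gtrsim\log n$, the minimax mean absolute error is, up to constants,
\begin{equation}\label{eq:rate}
\cR:=\frac1{\sqrt n}+\frac1{n\eps}+\Big(r_\mu+\min\{s_\mu\sqrt h,h\}\Big)\Big(r_\pi+\min\{s_\pi\sqrt h,h\}\Big).
\end{equation}
No assumption on single fits is needed, because $s_\mu=\sqrt K r_\mu$ and $s_\pi=\sqrt Kr_\pi$ are always valid. Specifically:
\textit{(i)} we attain \eqref{eq:rate} with pure DP, in polynomial time, with at most $K$ calls to the learner;
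\textit{(ii)} we prove a matching lower bound for all private estimators;
\textit{(iii)} we determine the logarithmic cost of adapting to unknown nuisance errors under pure DP;
\textit{(iv)} we obtain confidence intervals of asymptotically oracle length.

For instance, if $r_\mu,r_\pi=o(n^{-1/4})$ and $\eps\gg n^{-1/2}$, efficiency holds as soon as $K\eps\gg n^{1/4}$, in place of $K\eps\gg n^{1/2}$. Table~\ref{tab} shows that the gain is polynomial also relative to subsample and aggregate.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Method & Error due to the nuisance models & Example\\
\midrule
\citet{lebj} & $r_\mu r_\pi+h$ & $n^{-1/4}$\\
Subsample and aggregate & $\prod_j(r_j+s_j\sqrt h)$ & $n^{-3/8}$\\
This paper, upper and lower bound & $\prod_j(r_j+\min\{s_j\sqrt h,h\})$ & $n^{-1/2}$\\
\bottomrule
\end{tabular}
\caption{The first row is the usual AIPW remainder bound plus the noise scale. The second is the remainder bound for one of $1/\eps$ blocks of $K\eps$ folds. The example has $K=n^{1/2}$, $\eps=r_\mu=r_\pi=n^{-1/4}$, $s_\mu=1$ and $s_\pi=n^{-1/8}$.}
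\label{tab}
\end{table}

\section{Preliminaries}

\subsection{Causal Inference Framework}

The dataset $\cD$ consists of $n=Km$ i.i.d.\ records $Z_i=(X_i,A_i,Y_i)\in\cX\times\{0,1\}\times[-1,1]$ with law $P$, where $K\ge3$. The potential outcomes are $Y(0),Y(1)$, and the target is $\tau=\E[Y(1)-Y(0)]$. We fix a public constant $B\ge4$. Throughout, $c$ and $C$ denote positive constants that depend only on $B$ and may change from line to line.

\begin{assumption}[Identification and overlap]\label{a:id}
We have $Y=Y(A)$, the pair $(Y(0),Y(1))$ is independent of $A$ given $X$, and $\pi(x):=P(A=1\mid X=x)\in[1/B,1-1/B]$.
\end{assumption}

The nuisance functions are the outcome regression and the signed inverse propensity weight,
\[
\mu(a,x)=\E[Y\mid A=a,X=x],\qquad \alpha(a,x)=\frac a{\pi(x)}-\frac{1-a}{1-\pi(x)}.
\]
For functions of $(a,x)$, we write $\|\cdot\|$ for the $L_2$ norm under the law of $(A,X)$.

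\subsection{Non-Private Estimators and Ensembles}\label{s:ens}

A \emph{learner} is any measurable map from $m$ records and a fresh random seed to a pair of functions $(\hat\mu,\hat\alpha)$ with $|\hat\mu|\le1$ and $|\hat\alpha|\le B$. Clipping enforces these bounds. A learner is \emph{propensity-based} if $\hat\alpha(a,x)=a/\hat\pi(x)-(1-a)/(1-\hat\pi(x))$ for some $\hat\pi$ with values in $[1/B,1-1/B]$. We also allow the weights to be fitted directly.

\begin{assumption}[Nuisance errors]\label{a:rates}
Let $(\bar\mu,\bar\alpha)$ be the average of $K-1$ independent fits. Then
\[
\E\|\bar\mu-\mu\|^2\le r_\mu^2,\quad \E\|\bar\alpha-\alpha\|^2\le r_\pi^2,\quad
\E\|\hat\mu-\mu\|^2\le s_\mu^2,\quad \E\|\hat\alpha-\alpha\|^2\le s_\pi^2,
\]
where $0\le r_j\le2B$ and $r_j\le s_j\le\sqrt K r_j$ for $j\in\{\mu,\pi\}$.
\end{assumption}

For a given learner, $\cP$ denotes the set of laws satisfying Assumptions~\ref{a:id} and~\ref{a:rates}. By the bias--variance decomposition, an average of $k\le K-1$ fits has mean squared error at most
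\begin{equation}\label{eq:sub}
(K-1)r_j^2/k .
\end{equation}
With $s_j=\sqrt Kr_j$, Assumption~\ref{a:rates} therefore constrains only the ensembles. Averaging $\hat\alpha$ amounts to taking harmonic means of $\hat\pi$ and of $1-\hat\pi$. Thus $r_\mu$ and $r_\pi$ are, up to constants, the quantities restricted in Theorem~2 of \citet{lebj}.

For $z=(x,a,y)$ and a pair of models, define the score
\[
\Gamma(z;\hat\mu,\hat\alpha)=\hat\mu(1,x)-\hat\mu(0,x)+\hat\alpha(a,x)\big(y-\hat\mu(a,x)\big),\qquad |\Gamma|\le G:=2+2B.
\]
The three classical estimators correspond to the following cases.
\begin{center}
\begin{tabular}{llll}
\toprule
& Learner & $(\mu^\star,\alpha^\star)$ & $\bar r$\\
\midrule
AIPW & any & $(\mu,\alpha)$ & $r_\mu+r_\pi$\\
G-Formula & $\hat\alpha\equiv0$ & $(\mu,0)$ & $r_\mu$\\
IPW & $\hat\mu\equiv0$ & $(0,\alpha)$ & $r_\pi$\\
\bottomrule
\end{tabular}
\end{center}
In each case the oracle estimator $\hat\tau^\star=\frac1n\sum_i\Gamma(Z_i;\mu^\star,\alpha^\star)$ is unbiased, and we write its variance as $V^\star/n$. For AIPW, $V^\star$ is the semiparametric efficiency bound.

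\subsection{Differential Privacy}

Two datasets are neighbors if they differ in one record. We take $0<\eps\le1$.

\begin{definition}
An algorithm is \emph{$\eps$-DP} if passing to a neighboring dataset multiplies the probability of any output event by at most $e^\eps$. It is \emph{$\eps$-TV-private} if doing so changes that probability by at most $\eps$.
\end{definition}

Our upper bounds use the first notion and our minimax lower bound uses the second. Gaussian DP \citep{gdp}, the notion used by \citet{lebj}, lies between them: $(\eps/2)$-DP implies $\eps$-GDP, which implies $\eps$-TV-privacy. Approximate $(\eps,\delta)$-DP with $\delta\le\eps/2$ also implies $\eps$-TV-privacy (Appendix~\ref{app:conv}). The minimax rate is therefore the same for all these notions.

We use three standard facts \citep{dmns,mt}. Pure privacy parameters add under composition. Adding Laplace noise of scale $\Delta/\eps$ to a statistic of sensitivity $\Delta$ is $\eps$-DP. Finally, sampling from a fixed finite set with probabilities proportional to $e^{-b f_\cD(\theta)}$ is $2b$-DP if every $f_\cD(\theta)$ has sensitivity at most one.

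\section{Related Work}

The closest work is that of \citet{lebj}, whose folds, ensembles and assumptions we adopt. Another line of work privatizes the propensity model itself \citep{lee,swg}, which requires a private learner. \citet{shf} calibrate noise to the influence function of AIPW. They either assume that the fitted models lie in a shrinking neighborhood of the truth or train them privately, whereas our privacy guarantee holds for every learner and dataset. \citet{kv} study doubly robust inference under local privacy.

A second group of methods privatizes general black-box statistics. Subsample and aggregate \citep{nrs}, which \citet{gr} apply to treatment effects, inherits the bias of a block of about $n\eps$ records or fewer. The wrappers of \citet{lrss} and \citet{ss} can evaluate the statistic on almost all the data, but then need a number of evaluations exponential in $1/\eps$.

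Second-order privacy errors are known for the edge density of graphs with concentrated degrees \citep{su} and for degenerate U-statistics \citep{clps}. Our $h^2$ term has the same origin. Their bounds are stated in terms of uniform bounds on degrees or on local H\'ajek projections. Here we must also exploit second-moment information, which produces the minima in \eqref{eq:rate}, and protect evaluation records that affect all pairs of models at once.

Without privacy, the product $r_\mu r_\pi$ is unavoidable in structure-agnostic models \citep{bkw,js}. Our lower bound combines the random-sign mixtures of that literature \citep{robins} with the rare-atom argument for private mean estimation \citep{bd}. The additional ingredient is a learner for which a rare record reveals the signs. Our adaptation bound is a constrained risk inequality in the spirit of \citet{bl}. \citet{ccv} found logarithmic costs of private adaptation in density estimation.

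\section{Differentially Private ATE Estimators}

\subsection{General Framework}\label{s:frame}

Pair every outcome model with every weight model, and record the resulting estimates in a matrix. The ensemble estimate is the mean of this matrix. A row mean pairs one noisy model with an accurate ensemble, so by double robustness it is close to $\tau$. An entry pairs two noisy models and may be far from $\tau$. However, $1/\eps$ rows and $1/\eps$ columns intersect in only a fraction of order $h^2$ of the entries. We therefore rate a candidate value by how many rows and columns must be deleted before the total, the margins and the entries all agree with it, each to its own tolerance.

Fix a public resolution $w\in(0,1]$ and set
\[
J=\lfloor K/3\rfloor,\qquad T=\lceil24/\eps\rceil,\qquad w_t=w(1+1/T)^t,\qquad \Theta=w\mathbb Z\cap[-G-1,G+1].
\]
Note that $J\ge K/5$ and $T/J\le125h$.

\begin{definition}[Certificate]\label{d:cert}
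Let $M\in\mathbb R^{J\times J}$, $\theta\in\mathbb R$, and let $t\ge0$ be an integer. A \emph{certificate of order $t$} for $\theta$ consists of $\beta,\gamma\in[0,1]^J$ and $\lambda\in\mathbb R^{J\times J}$ such that, with
\[
\kappa_{kl}=1-\beta_k-\gamma_l+\lambda_{kl},\qquad D_{kl}=\kappa_{kl}(M_{kl}-\theta)/J^2,
\]
the following hold for all free indices:
\begin{gather}
0\le\lambda_{kl}\le\min\{\beta_k,\gamma_l\},\quad \kappa_{kl}\ge0,\quad \sum_k\beta_k\le t,\quad\sum_l\gamma_l\le t,\quad\sum_{k,l}\lambda_{kl}\le t^2,\label{eq:c1}\\
\Big|\sum_{k,l}D_{kl}\Big|\le w_t,\qquad \Big|\sum_lD_{kl}\Big|\le\frac{w_t}T,\qquad\Big|\sum_kD_{kl}\Big|\le\frac{w_t}T,\qquad|D_{kl}|\le\frac{w_t}{T^2}.\label{eq:c2}
\end{gather}
The least order of a certificate for $\theta$ is denoted by $\cost_M(\theta)$.
\end{definition}

The vectors $\beta$ and $\gamma$ are fractional deletions of rows and columns. The variable $\lambda_{kl}$ stands in for $\beta_k\gamma_l$, and $\kappa_{kl}\in[0,1]$ is the weight that an entry retains. A certificate of order $t$ is also one of every larger order. Setting all of $\beta,\gamma,\lambda$ to one shows that $\cost_M\le J$.

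The estimator is computed as follows.
\begin{enumerate}
\item \textbf{Data splitting.} Divide the indices into $K$ folds of size $m$. Divide the folds into three groups $g\in\mathbb Z/3\mathbb Z$, each with at least $J$ folds. Group $g$ has $N_g\ge n/5$ records.
\item \textbf{Nuisance estimation.} Run the learner on $J$ folds of each group to obtain $(\hat\mu^{(g,k)},\hat\alpha^{(g,k)})$ for $k\in[J]$.
\item \textbf{Pairing.} For each $g$, form the matrix
\[
M^g_{kl}=\frac1{N_g}\sum_{i\text{ in group }g}\Gamma\big(Z_i;\hat\mu^{(g+1,k)},\hat\alpha^{(g+2,l)}\big).
\]
\item \textbf{Private ATE estimator.} For each $g$, draw $\hat\theta_g\in\Theta$ with probability proportional to $\exp(-4\cost_{M^g}(\theta)/T)$. Release $\tdp=\sum_gN_g\hat\theta_g/n$.
\item \textbf{Private variance estimation.} Let $\tilde\mu=\frac1J\sum_k\hat\mu^{(1,k)}$ and $\tilde\alpha=\frac1J\sum_l\hat\alpha^{(2,l)}$. Let $\hat W$ be the average of $\Gamma(Z_i;\tilde\mu,\tilde\alpha)^2$ over group $0$. Release
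\[
\Vdp=\max\big\{0,\ \hat W+\mathrm{Lap}\big(4G^2/(J\eps)\big)-\tdp^2\big\}.
\]
\end{enumerate}
For fixed $(\theta,t)$, the constraints \eqref{eq:c1}--\eqref{eq:c2} are linear. Step 4 thus solves $O(K/w)$ linear programs with $O(K^2)$ variables, and we always take $w\ge1/n$.

\begin{remark}[Origins of the ingredients]
Fitting the two models on separate samples is the double cross-fitting of \citet{nr}. Rating a candidate by the number of changes needed to justify it is the inverse sensitivity principle \citep{ad}. Convex relaxations of that number were developed by \citet{hkmn} and used for edge density by \citet{cdhs}. Our relaxation is a linearization of the type introduced by \citet{sa}, and its geometric tolerances echo smooth sensitivity \citep{nrs}. The constraint $\sum\lambda_{kl}\le t^2$ is what keeps it accurate to second order.
\end{remark}

\subsection{Unified Privacy and Utility Analysis}

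\paragraph{Privacy analysis.} The privacy guarantee uses neither Assumption~\ref{a:id} nor Assumption~\ref{a:rates}.

\begin{theorem}[Privacy]\label{t:priv}
Suppose that $J\ge T$ and $10GT/n\le w\le1$. For every learner, $\tdp$ is $\eps$-DP and $(\tdp,\Vdp)$ is $2\eps$-DP.
\end{theorem}

The proof is in Appendix~\ref{app:priv}. The smallest permitted resolution has order $1/(n\eps)$, whatever the number of folds.

\paragraph{Utility analysis.} For $\eta>0$, define
\[
b_j(\eta)=r_j+\min\{s_j\sqrt\eta,\eta\},\qquad \rho(\eta)=b_\mu(\eta)b_\pi(\eta),\qquad \psi(\eta)=\rho(\eta)+\frac{\bar r+\sqrt\eta}{\sqrt n}.
\]
One may read $b_j(\eta)$ as the error of an ensemble after an adversary removes a fraction $\eta$ of its members. The functions $\rho$ and $\psi$ are nondecreasing, and multiplying $\eta$ by $y\ge1$ multiplies them by at most $y^2$.

\begin{theorem}[Utility]\label{t:util}
There is a constant $C_0\ge125$, depending only on $B$, with the following property. Let $P\in\cP$, $10GT/n\le w\le1$ and $K\eps\ge C_0\log(e/w)$. Then, for each of AIPW, G-Formula and IPW,
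\begin{equation}\label{eq:util}
\E|\tdp-\hat\tau^\star|\le C\big(w+\psi(Lh)\big),\qquad L=\log\big(e+\psi(h)/w\big).
\end{equation}
The same bound holds for $\{\E(\tdp-\hat\tau^\star)^2\}^{1/2}$ with $L$ replaced by $\log(e/w)$.
\end{theorem}

The proof is in Appendix~\ref{app:util}. The algorithm does not take $r_j$ or $s_j$ as input, so \eqref{eq:util} holds for all their valid values simultaneously. Choosing $w\ge\psi(h)$ makes $L\le2$.

\subsection{Minimax Optimality}

We now state the main result. Recall that $\cR=n^{-1/2}+(n\eps)^{-1}+\rho(h)$.

\begin{theorem}[Minimax rate]\label{t:main}
Let $K\eps\ge1$, and fix $r_j,s_j$ in the ranges of Assumption~\ref{a:rates}.
\begin{enumerate}
\item[(a)] Set $w=10GT/n+\psi(h)+e^{1-K\eps/C_0}$. Let $\hat\tau=\tdp$ if $w\le1$, and $\hat\tau=0$ otherwise. For every learner, $\hat\tau$ is $\eps$-DP and
\[
\sup_{P\in\cP}\E|\hat\tau-\tau|\le C\big(\cR+e^{-K\eps/C_0}\big).
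\]
\item[(b)] There are a finite space $\cX$ and a learner such that every $\eps$-TV-private estimator $\hat\tau$ satisfies
\[
\sup_{P\in\cP}\E|\hat\tau-\tau|\ge c\,\cR .
\]
If $s_\pi^2\le r_\pi$, the learner can be chosen to be propensity-based.
\end{enumerate}
\end{theorem}

The bounds match when $K\eps\ge C_0\log(en)$. Since $e^{-K\eps/C_0}\le Ch^2$, part (a) gives
\[
\E|\hat\tau-\tau|\le C\Big(\frac1{\sqrt n}+\frac1{n\eps}+(r_\mu+h)(r_\pi+h)\Big)\qquad\text{whenever }K\eps\ge1 .
\]
This is never of larger order than $n^{-1/2}+r_\mu r_\pi+h$.

In part (b), the estimator may know the learner and use the data in any way. The construction hides the confounding pattern in records that occur with probability about $1/(n\eps)$, too rarely for a private estimator to use. A fraction of about $h$ of the folds contains such a record. By overcorrecting on those folds, the learner makes the ensemble accurate. Appendix~\ref{app:low} gives the details.

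The hypotheses of \citet{lebj} involve a propensity-based learner and ensemble errors only. In that setting, accuracy of both harmonic means forces single fits to have squared error $O(r_\pi)$, and the rate becomes asymmetric.

\begin{corollary}[Harmonic ensembles]\label{c:harm}
Let $K\eps\ge C_0\log(en)$ and $r_\mu,r_\pi\le1$. Impose Assumption~\ref{a:id} and only the first two inequalities of Assumption~\ref{a:rates}. In the worst case over propensity-based learners, the private minimax mean absolute error is, up to constants,
\[
\frac1{\sqrt n}+\frac1{n\eps}+\Big(r_\mu+\min\Big\{\frac{r_\mu}{\sqrt\eps},\,h\Big\}\Big)\Big(r_\pi+\min\Big\{\frac{r_\pi}{\sqrt\eps},\,\sqrt{r_\pi h}\Big\}\Big).
\]
\end{corollary}

Theorem~\ref{t:main}(a) uses the nuisance errors to choose $w$. With a smaller $w$, Theorem~\ref{t:util} replaces $h$ by $Lh$. Under pure DP, no estimator avoids this loss.

\begin{theorem}[Cost of adaptation]\label{t:adapt}
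There is a constant $C_1$, depending only on $B$, with the following property. Let $w>0$ and $L'=\log(e+\rho(h)/w)$, and suppose that $\rho(h)\ge C_1w$ and $L'h\le1$. There are a learner and a law $P_0\in\cP$ under which the learner is exact, such that every $\eps$-DP estimator satisfies
\[
\E_{P_0}|\hat\tau-\tau|\le w\quad\Longrightarrow\quad\sup_{P\in\cP}\E|\hat\tau-\tau|\ge c\,\rho(L'h).
\]
\end{theorem}

Conversely, suppose that $w\ge n^{-1/2}$ meets the conditions of Theorem~\ref{t:util}. Then $L\le CL'$, so $\tdp$ has error $O(w)$ whenever the learner is exact and $O(w+\rho(L'h))$ throughout $\cP$. It therefore attains this trade-off up to constants.

\subsection{Private Confidence Intervals}

In the next result, everything except $B$ may vary with $n$.

\begin{corollary}[Oracle inference]\label{c:ci}
Suppose that $P\in\cP$, $K\eps\ge C_0\log(en)$, $\sqrt n\,\eps\to\infty$, $\bar r\to0$ and $\liminf V^\star>0$. Suppose also that one of the following holds:
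\begin{enumerate}
\item[(i)] $\sqrt n\,\rho(h)\to0$ and $w=10GT/n+\psi(h)$;
\item[(ii)] $\sqrt n\,\rho(h\log\log n)\to0$ and $w=10GT/n+1/(\sqrt n\log n)$.
\end{enumerate}
Then $\sqrt{n/V^\star}\,(\tdp-\tau)\Rightarrow\mathcal N(0,1)$ and $\Vdp-V^\star\to0$ in probability. For $z>0$, the coverage of $\tdp\pm z(\Vdp/n)^{1/2}$ tends to $2\Phi(z)-1$, where $\Phi$ is the standard normal distribution function.
\end{corollary}

Choice (ii) requires no knowledge of the nuisance errors. For fixed $\eps$, we have $\rho(h)\le4r_\mu r_\pi/\eps$. The rate condition in (i) is then the non-private one, $r_\mu r_\pi=o(n^{-1/2})$, and $K$ of order $\log n$ suffices. Both corollaries are proved in Appendix~\ref{app:cor}.

\section{Conclusion}

For ensembles of black-box learners, privacy inflates each nuisance error from $r_j$ to $b_j(h)$, and double robustness then multiplies the two. Together with the cost of a private mean, this product is the minimax error.

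Our constants are large and we report no experiments, so the improvement established here is one of rates. The lower bound is a worst case over learners, and structured models may allow more. We leave open the exact rate when $K\eps\ll\log n$, whether the logarithm in our mean-square bound can be removed, and the cost of adaptation under Gaussian DP.

\appendix

\section{Conversions between privacy notions}\label{app:conv}

An algorithm is $\eps$-GDP if every level-$u$ test between two neighboring datasets has type II error at least $f(u)=\Phi(\Phi^{-1}(1-u)-\eps)$. Under $(\eps/2)$-DP, this error is at least $\max\{1-e^{\eps/2}u,\ e^{-\eps/2}(1-u)\}$. The graph of the latter function is the polygon through $(0,1)$, $(u_0,u_0)$ and $(1,0)$, where
\[
u_0=(1+e^{\eps/2})^{-1}\ge\tfrac12-\tfrac\eps8\ge\Phi(-\eps/2).
\]
The function $f$ is convex and decreasing, with fixed point $\Phi(-\eps/2)$. Hence $f(u_0)\le u_0$, and $f$ lies below the polygon. So $(\eps/2)$-DP implies $\eps$-GDP.

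The total variation distance between the outputs on neighboring datasets is at most $2\Phi(\eps/2)-1\le\eps$ under $\eps$-GDP. Under $(\eps,\delta)$-DP it is at most $(e^\eps-1+2\delta)/(e^\eps+1)\le\eps/2+\delta$, as one sees by applying the definition to an event and its complement.

\section{Sensitivity analysis}\label{app:priv}

\begin{lemma}\label{l:sens}
Let $J\ge T$. Suppose that $M$ and $M'$ differ in one row only, or in one column only, or by at most $w/T$ in every entry. Then $|\cost_M(\theta)-\cost_{M'}(\theta)|\le1$ for every $\theta$.
\end{lemma}

\begin{proof}
By symmetry, it suffices to turn a certificate of order $t$ for $M$ into one of order $t+1$ for $M'$. From $t$ to $t+1$, the tolerances in \eqref{eq:c2} for the total, the margins and the entries grow by $w_t/T$, $w_t/T^2$ and $w_t/T^3$.

If row $k$ changes, set $\beta_k=1$ and $\lambda_{kl}=\gamma_l$ for all $l$. Row $k$ of $\kappa$, and hence of $D$, becomes zero. The sum of $\beta$ grows by at most $1$ and that of $\lambda$ by at most $t$, so \eqref{eq:c1} holds at order $t+1$. The total of $D$ loses one old row sum, of size at most $w_t/T$. Each column sum loses one old entry, of size at most $w_t/T^2$. The other rows are unchanged, so \eqref{eq:c2} holds. A changed column is handled in the same way.

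In the last case, keep the certificate. Since $0\le\kappa_{kl}\le1$, the total, the margins and the entries of $D$ change by at most $w/T$, $w/(TJ)$ and $w/(TJ^2)$. The new tolerances absorb these changes because $J\ge T$ and $w\le w_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:priv}]
Fix the seeds of the learner. Replacing a record in group $g+1$ changes at most one row of $M^g$, and replacing one in group $g+2$ changes at most one column. Replacing one in group $g$ changes each entry by at most $2G/N_g\le10G/n\le w/T$. By Lemma~\ref{l:sens}, each $\hat\theta_g$ is $(8/T)$-DP. The three together are $(24/T)$-DP, and $24/T\le\eps$.

The score is affine in each model, so $\Gamma(z;\tilde\mu,\tilde\alpha)$ is the average of the $J^2$ paired scores. Changing one model changes this average by at most $2G/J$, and its square by at most $4G^2/J$. Changing a record of group $0$ changes $\hat W$ by at most $G^2/N_0\le G^2/J$. The Laplace step is therefore $\eps$-DP. Averaging over the seeds preserves both guarantees.
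\end{proof}

\section{Unified utility analysis}\label{app:util}

\subsection{Certificates for matrices of inner products}

Let $u=(u_1,\dots,u_J)$ be vectors in a Euclidean space with norm $|\cdot|$, and let $\bar u$ be their mean. For $\eta>0$, put
\[
Q_u(\eta)=\min\Big\{\eta\max_k|u_k|,\ \Big(\frac\eta J\sum_k|u_k|^2\Big)^{1/2}\Big\},\qquad F_u(\eta)=|\bar u|+Q_u(\eta).
\]
Bounding by the maximum, or using Cauchy--Schwarz, gives
\begin{equation}\label{eq:res}
\frac1J\sum_k\beta_k|u_k|\le Q_u(\eta)\qquad\text{whenever }\beta\in[0,1]^J\text{ and }\sum_k\beta_k\le\eta J.
\end{equation}
In this subsection and the next, $J\ge T$ and $M$ is a fixed matrix of the form
\begin{equation}\label{eq:gram}
M_{kl}=\theta^\star+\sum_{p=1}^3\langle u^p_k,v^p_l\rangle,\qquad|\theta^\star|\le G.
\end{equation}
Define $\Omega(\eta)=\sum_pF_{u^p}(\eta)F_{v^p}(\eta)$. This function is nondecreasing, and $\Omega(y\eta)\le y^2\Omega(\eta)$ for $y\ge1$.

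\begin{lemma}\label{l:cert}
Let $t\ge3T$ be an integer.
\begin{enumerate}
\item[(a)] If $w_t\ge9\Omega(T/J)+|\theta-\theta^\star|$, then $\cost_M(\theta)\le t$.
\item[(b)] If $\cost_M(\theta)\le t\le J/8$, then $|\theta-\theta^\star|\le32\big(w_t+\Omega(t/J)\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\eta_0=T/J$. Call $k$ \emph{heavy} for a family $u$ if $|u_k|>Q_u(\eta_0)/\eta_0$. If the first term attains the minimum in $Q_u(\eta_0)$, no index is heavy. Otherwise a heavy index has $|u_k|^2>\frac1T\sum_{k'}|u_{k'}|^2$, so there are at most $T$ of them.

Let $S$ be the set of indices that are heavy for some $u^p$, and let $S'$ be the corresponding set for the $v^p$. Then $|S|,|S'|\le3T$. Set $\tilde u^p_k=u^p_k\mathbf 1\{k\notin S\}$ and $\tilde v^p_l=v^p_l\mathbf 1\{l\notin S'\}$. By \eqref{eq:res} and the definition of heavy, each of the six families satisfies
\begin{equation}\label{eq:trim}
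\Big|\frac1J\sum_k\tilde u_k\Big|\le|\bar u|+Q_u(3\eta_0)\le3F_u(\eta_0),\qquad \frac{|\tilde u_k|}J\le\frac{F_u(\eta_0)}T.
\end{equation}

\emph{Part (a).} Let $\beta$ and $\gamma$ be the indicators of $S$ and $S'$, and let $\lambda_{kl}=\beta_k\gamma_l$. Then \eqref{eq:c1} holds, and
\[
D_{kl}=J^{-2}\Big(\sum_p\langle\tilde u^p_k,\tilde v^p_l\rangle+\kappa_{kl}(\theta^\star-\theta)\Big).
\]
Write $d=|\theta-\theta^\star|$. By \eqref{eq:trim}, the total, the margins and the entries of $D$ are bounded in absolute value by
\[
9\Omega(\eta_0)+d,\qquad 3\Omega(\eta_0)/T+d/J,\qquad \Omega(\eta_0)/T^2+d/J^2 .
\]
Since $J\ge T$, \eqref{eq:c2} follows.

\emph{Part (b).} Take any certificate of order $t$. Put $\eta=t/J\ge\eta_0$ and $\Sigma=\sum_{k\notin S,\,l\notin S'}D_{kl}$. By inclusion--exclusion and \eqref{eq:c2},
\[
|\Sigma|\le w_t+6T\,\frac{w_t}T+9T^2\,\frac{w_t}{T^2}=16w_t .
\]
On the other hand,
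\begin{equation}\label{eq:Sigma}
\Sigma=(\theta^\star-\theta)\,\bar\kappa+\sum_pJ^{-2}\sum_{k,l}\kappa_{kl}\langle\tilde u^p_k,\tilde v^p_l\rangle,\qquad \bar\kappa:=J^{-2}\sum_{k\notin S,\,l\notin S'}\kappa_{kl}.
\end{equation}
From $1-\beta_k-\gamma_l\le\kappa_{kl}\le1$ we get $\bar\kappa\ge1-2t/J-6T/J\ge1-4t/J\ge\frac12$.

Fix $p$ and omit it from the notation. We claim that
\begin{equation}\label{eq:cross}
J^{-2}\sum_{k,l}\lambda_{kl}|u_k||v_l|\le Q_u(\eta)Q_v(\eta).
\end{equation}
Suppose first that $Q_v(\eta)=\eta\max_l|v_l|$. The numbers $\beta'_k=\frac1t\sum_l\lambda_{kl}$ lie in $[0,1]$, because $\lambda_{kl}\le\gamma_l$. Their sum is at most $t$, because $\sum\lambda_{kl}\le t^2$. The left side of \eqref{eq:cross} is at most $Q_v(\eta)\cdot\frac1J\sum_k\beta'_k|u_k|$, and \eqref{eq:res} applies. The case $Q_u(\eta)=\eta\max_k|u_k|$ is symmetric. In the remaining case both minima are attained by their second terms, and \eqref{eq:cross} follows from Cauchy--Schwarz and $\sum\lambda_{kl}^2\le t^2$.

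Now expand $\kappa_{kl}=1-\beta_k-\gamma_l+\lambda_{kl}$. Bound the first resulting sum by \eqref{eq:trim}, the next two by \eqref{eq:res} and \eqref{eq:trim}, and the last by \eqref{eq:cross}. This gives
\[
\Big|J^{-2}\sum_{k,l}\kappa_{kl}\langle\tilde u_k,\tilde v_l\rangle\Big|\le(9+3+3+1)F_u(\eta)F_v(\eta).
\]
Substituting in \eqref{eq:Sigma} yields $\frac12|\theta-\theta^\star|\le16w_t+16\Omega(\eta)$.
\end{proof}

\subsection{Accuracy of the sampling step}

\begin{lemma}\label{l:samp}
Let $t_0$ be an integer with $3T\le t_0\le J/16$ and
\begin{equation}\label{eq:t0}
w_{t_0}\ge10\max\{w,\Omega(t_0/J)\}.
\end{equation}
If $\hat\theta$ is drawn as in Step 4, then $\E(\hat\theta-\theta^\star)^2\le C\big(w_{t_0}^2+w^{-1}e^{-J/(4T)}\big)$.
\end{lemma}

\begin{proof}
Put $R=w_{t_0}/10\ge w$. If $R>1$, the claim follows from $|\hat\theta-\theta^\star|\le2G+1$. Otherwise at least $R/w$ points of $\Theta$ lie within $R$ of $\theta^\star$. By Lemma~\ref{l:cert}(a), they have cost at most $t_0$. The normalizing constant of the sampler is therefore at least $(R/w)e^{-4t_0/T}$.

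For $i\ge0$, let $\Theta_i$ be the set of grid points of cost at most $\min\{t_0+iT,J/8\}$. For $\theta\in\Theta_i$, Lemma~\ref{l:cert}(b) with $t=\max\{t_0,\cost_M(\theta)\}$ gives
\[
|\theta-\theta^\star|\le32\big(10e^iR+(1+i)^2R\big)\le Ce^iR .
\]
In particular, $|\Theta_i|\le Ce^iR/w$. For $i\ge1$, the points of $\Theta_i\setminus\Theta_{i-1}$ have cost above $t_0+(i-1)T$, so this set has probability at most $Ce^{-3i}$. The points of cost at most $J/8$ thus contribute at most $CR^2\sum_{i\ge0}e^{2i-3i}\le CR^2$ to the second moment.

The remaining points have total probability at most $|\Theta|e^{-4(J/8-t_0)/T}\le Cw^{-1}e^{-J/(4T)}$, and their error is at most $2G+1$.
\end{proof}

\subsection{The matrix of paired estimates}

Fix a group $g$. Write $M=M^g$ and $N=N_g$, and let $P_N$ denote the empirical average over that group.

\begin{lemma}\label{l:mom}
Let $P\in\cP$. The matrix $M$ has a representation \eqref{eq:gram} with $\theta^\star=P_N\Gamma(\cdot\,;\mu^\star,\alpha^\star)$ such that, for $0<\eta\le1$, we have $\Omega(\eta)\le C$ and $\E\,\Omega(\eta)^2\le C\psi(\eta)^2$.
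\end{lemma}

\begin{proof}
Let $u_k=\hat\mu^{(g+1,k)}-\mu$ and $v_l=\hat\alpha^{(g+2,l)}-\alpha$. These functions are bounded by $2B$. The family $u$, the family $v$ and the records of group $g$ are mutually independent. By \eqref{eq:sub}, $\E\|\bar u\|^2\le5r_\mu^2$ and $\E\|\bar v\|^2\le5r_\pi^2$. Expanding the score gives
\[
M_{kl}=P_N\Gamma(\cdot\,;\mu,\alpha)+\xi_k+\chi_l-P_N(u_kv_l),
\]
where
\[
\xi_k=P_N\big[u_k(1,X)-u_k(0,X)-\alpha u_k\big],\qquad\chi_l=P_N\big[v_l\,(Y-\mu)\big].
\]
The last three terms are inner products: $\xi_k\cdot1$ and $1\cdot\chi_l$ in $\mathbb R$, and $\langle-u_k,v_l\rangle$ in $L_2(P_N)$. For the G-Formula, $v_l=-\alpha$, and the constant $\chi_l$ combines with the first term to give $\theta^\star$. We then use zero vectors for its inner product in \eqref{eq:gram}. For IPW, $u_k=-\mu$, and we do the same with $\xi_k$. All vectors are bounded, so $\Omega(\eta)\le C$.

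\emph{Linear terms.} Given the fitted models, $\bar\xi$ is an average of $N$ i.i.d.\ variables. They are centered by the definition of $\alpha$, and by overlap their variance is at most $C\|\bar u\|^2$. Hence $\E\bar\xi^2\le Cr_\mu^2/n$. Likewise $\E\xi_k^2\le C/n$, so $\E F_\xi(\eta)^2\le C(r_\mu^2+\eta)/n$. Since $\E[Y-\mu\mid A,X]=0$, the same argument gives $\E F_\chi(\eta)^2\le C(r_\pi^2+\eta)/n$. The constant family $1$ has $F_1(\eta)\le2$. In all three cases, the linear terms that are present thus have second moment at most $C(\bar r^2+\eta)/n$.

\emph{Bilinear term.} Here $F_u$ and $F_v$ use the norm of $L_2(P_N)$, so they are independent only conditionally on group $g$. Define a deterministic function of $(a,x)$, with expectations taken over the fitted models, by
\[
f_\mu=2\E[\bar u^2]+\begin{cases}8B^2\eta^2&\text{if }\eta\le s_\mu\sqrt\eta,\\ 2\eta\,\E[u_1^2]&\text{otherwise.}\end{cases}
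\]
Define $f_\pi$ in the same way from $v$ and $s_\pi$. Then $0\le f_j\le C$ and $Pf_j\le Cb_j(\eta)^2$. Given group $g$, the conditional means of $F_u(\eta)^2$ and $F_v(\eta)^2$ are at most $P_Nf_\mu$ and $P_Nf_\pi$. Consequently,
\begin{align*}
\E\big[F_u(\eta)^2F_v(\eta)^2\big]&\le\E\big[(P_Nf_\mu)(P_Nf_\pi)\big]\le(Pf_\mu)(Pf_\pi)+\frac{P(f_\mu f_\pi)}N\\
&\le C\rho(\eta)^2+\frac Cn\min_jb_j(\eta)^2 .
\end{align*}
In all three cases $\min_jb_j(\eta)\le\bar r+\sqrt\eta$, which completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{t:util}}

The oracle $\hat\tau^\star$ is the average of the three values of $\theta^\star$ with weights $N_g/n$. It therefore suffices to bound $\hat\theta_g-\theta^\star$ for one group.

Put $\Lambda=\log(e/w)\ge1$. We have $w_t\ge w2^{t/T}$ and $\Omega(1)\le C$. Hence there is a deterministic integer $t^*$, with $3T\le t^*\le C\Lambda T$, such that $w_{t^*}\ge10\max\{w,\Omega(1)\}$ always holds. Also $L\le C\Lambda$, because $\psi(h)\le C$. Since $J/T\ge K\eps/125$, a large enough $C_0$ ensures that
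\[
t^*\le J/16,\qquad w^{-1}e^{-J/(4T)}\le w^2,\qquad Lh\le1 .
\]
Let $t_0$ be the least integer that is at least $3T$ and satisfies \eqref{eq:t0}. It is random, and $t_0\le t^*$. Conditionally on the data and the fitted models, Lemma~\ref{l:samp} bounds the second moment of $\hat\theta_g-\theta^\star$ by $Cw_{t_0}^2$. It remains to bound $\E w_{t_0}^2$ and $\E w_{t_0}$.

If $t_0=3T$, then $w_{t_0}\le e^3w$. Otherwise \eqref{eq:t0} fails at $t_0-1$, and $w_{t_0}\le2w_{t_0-1}$. In both cases,
\begin{equation}\label{eq:min}
w_{t_0}\le21\max\{w,\Omega(t_0/J)\}.
\end{equation}
Since $t_0\le t^*$ and $t^*/J\le C\Lambda h$, Lemma~\ref{l:mom} gives $\E w_{t_0}^2\le C(w^2+\psi(\Lambda h)^2)$. This proves the mean-square bound.

For \eqref{eq:util}, set
\[
H=w+\psi(Lh),\qquad U=1+\Omega(Lh)/H,\qquad\nu=t_0/(TL).
\]
Lemma~\ref{l:mom} gives $\E U^2\le C$. The definition of $L$ gives $H\le L^2(w+\psi(h))\le L^2e^Lw\le e^{3L}w$. As $t_0/J\le125\nu Lh$, inequality \eqref{eq:min} yields
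\[
w2^{\nu L}\le w_{t_0}\le C(1+\nu)^2UH\le C(1+\nu)^2Ue^{3L}w .
\]
Taking logarithms and dividing by $L\ge1$, we find $\nu\log2\le C+2\log(1+\nu)+\log U$. Hence $1+\nu\le C(1+\log U)$. It follows that $w_{t_0}\le C(1+\log U)^2UH\le CU^2H$, and so $\E w_{t_0}\le CH$. \qed

\section{Minimax analysis}\label{app:low}

\subsection{Proof of Theorem~\ref{t:main}(a)}

The stated $w$ is at most $C(\cR+e^{-K\eps/C_0})$. If $w>1$, the error is $|\tau|\le2\le2w$. If $w\le1$, then $K\eps\ge C_0\log(e/w)\ge125$, so $J\ge T$ and Theorems~\ref{t:priv} and~\ref{t:util} apply. We have $L\le2$, and hence $\psi(Lh)\le4\psi(h)\le4w$. Finally, $\E|\hat\tau^\star-\tau|\le G/\sqrt n$. \qed

\subsection{The hard instances}

Fix $\eta\in(0,1]$ and set
\[
I=8n^2,\qquad p=\frac\eta{8m},\qquad q=1-(1-p)^m\ge\frac\eta{16},\qquad d_j=\frac{b_j(\eta)}{100B}\le\frac14 .
\]
The space $\cX$ is the disjoint union of two points $\{+,-\}$, the \emph{ordinary} points $[I]\times\{\pm1\}$, and the \emph{keys} $\{\pm1\}^I$. Potential outcomes take values in $\{\pm1\}$ and are drawn independently of $A$ given $X$. The law of a record is thus specified by the law of $X$ and the functions $\pi,\mu$. The \emph{baseline} functions are $\pi^0\equiv\frac12$ and $\mu^0\equiv0$, except that $\mu^0(1,\pm)=\pm1$. Let $\alpha^0$ be the corresponding weight.

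\paragraph{Distributions.} We use three kinds of laws, all of which satisfy Assumption~\ref{a:id}.
\begin{itemize}
\item For $\vartheta\in[0,1]$, the law $P^\vartheta$ has the baseline functions, and $X=\pm$ with probability $(1\pm\vartheta)/2$. Its ATE is $\vartheta$.
\item The law $P_0$ has the baseline functions, and $X$ is uniform on the ordinary points. Its ATE is $0$.
\item For $\sigma\in\{\pm1\}^I$, under $P_\sigma$ the covariate is the key $\sigma$ with probability $p$, and is otherwise uniform on the ordinary points. At an ordinary point $x=(i,\iota)$, put $\phi=\iota\sigma_i$ and
\[
\pi_\sigma(x)=\tfrac12(1+d_\pi\phi),\qquad\mu_\sigma(1,x)=d_\mu(d_\pi-\phi),\qquad\mu_\sigma(0,x)=0 .
\]
Elsewhere the functions equal the baseline. Since $\phi$ has mean zero, the ATE is $\tau_1:=(1-p)d_\mu d_\pi\ge c\rho(\eta)$ for every $\sigma$.
\end{itemize}
If $\pi(x)=(1+u)/2$ with $|u|\le\frac14$, the corresponding weight satisfies, for both values of $a$,
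\begin{equation}\label{eq:taylor}
|\alpha(a,x)-\alpha^0(a,x)|\le3|u|,\qquad|\alpha(a,x)-\alpha^0(a,x)+2u|\le3u^2 .
\end{equation}

\paragraph{The learner.} We define its two outputs separately. Write $(f^0,f_\sigma)$ for $(\mu^0,\mu_\sigma)$ when $j=\mu$, and for $(\alpha^0,\alpha_\sigma)$ when $j=\pi$. In both cases $|f_\sigma-f^0|\le3d_j$. On a fold with no key, the learner returns $f^0$. It is therefore exact under $P_0$ and $P^\vartheta$, and these laws belong to $\cP$. On a fold whose first key is $\sigma$, we distinguish two cases.

\emph{Case 1: $r_j\ge\min\{s_j\sqrt\eta,\eta\}$.} The learner again returns $f^0$. Under $P_\sigma$, single fits and ensembles have error at most $3d_j\le r_j\le s_j$.

\emph{Case 2: $r_j<\min\{s_j\sqrt\eta,\eta\}$.} Now $d_j\le\min\{s_j\sqrt\eta,\eta\}/200$, so
\[
d_j/q\le\tfrac2{25},\qquad d_j^2/q\le s_j^2/2500 .
\]
The learner returns $f^0+(f_\sigma-f^0)/q$. This differs from the baseline only at ordinary points, and by less than $1$, so it respects the bounds required of a learner. Under $P_\sigma$, a fold contains the key with probability $q$. The fit is therefore unbiased, with pointwise variance at most $9d_j^2/q\le s_j^2/4$.

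If $j=\pi$ and $s_\pi^2\le r_\pi$, the learner may instead return the weight of $\hat\pi=\frac12+(\pi_\sigma-\frac12)/q$, which makes it propensity-based. By \eqref{eq:taylor}, the variance is again at most $9d_\pi^2/q\le s_\pi^2/4$. The linear terms cancel in the bias, which is at most $3d_\pi^2/q+3d_\pi^2\le s_\pi^2/2\le r_\pi/2$.

For either version, a single fit has mean squared error at most $r_j^2/4+s_j^2/4\le s_j^2$. The ensemble has mean squared error at most $r_j^2/4+s_j^2/(4(K-1))\le r_j^2$, because $s_j^2\le Kr_j^2$. Thus $P_\sigma\in\cP$ for every $\sigma$.

\begin{lemma}[Coupling]\label{l:coup}
Let $\bar P$ be the average of $P_\sigma^{\otimes n}$ over $\sigma$. There is a coupling of $\cD\sim\bar P$, $\cD_0\sim P_0^{\otimes n}$ and $N_{\rm key}\sim\mathrm{Bin}(n,p)$ such that, with probability at least $7/8$, the two datasets differ in at most $N_{\rm key}$ records.
\end{lemma}

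\begin{proof}
Draw $\sigma$ uniformly, and draw a dataset $\cD'$ of $n$ independent records from $P_\sigma$ conditioned on $X$ being ordinary. Obtain $\cD$ by replacing each record, independently with probability $p$, by a record drawn from $P_\sigma$ given $X=\sigma$. Then $\cD\sim\bar P$. Let $N_{\rm key}$ be the number of replacements.

The covariates of $\cD'$ are independent of $\sigma$ and have the same law as under $P_0^{\otimes n}$. Their indices $i$ are distinct with probability at least $1-n^2/I=7/8$. Given such covariates, the $n$ signs $\phi$ are independent and uniform. For a uniform sign, $\E\pi_\sigma(x)=\frac12$ and
\[
\E\big[\pi_\sigma(x)\mu_\sigma(1,x)\big]=\tfrac12d_\mu\,\E\big[(1+d_\pi\phi)(d_\pi-\phi)\big]=0 .
\]
The pairs $(A,Y)$ are then independent and uniform on $\{0,1\}\times\{\pm1\}$, exactly as under $P_0$. We can therefore couple $\cD'$ and $\cD_0$ so that they are equal with probability at least $7/8$.
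\end{proof}

\subsection{Proof of Theorem~\ref{t:main}(b)}

Take $\eta=h\le1$. For an $\eps$-TV-private estimator, changing $k$ records changes the probability of an event by at most $k\eps$. Let $E=\{\hat\tau\ge\tau_1/2\}$, where probabilities include the randomness of the estimator. Since $\eps np=1/8$, Lemma~\ref{l:coup} gives
\[
\bar P(E)\le P_0^{\otimes n}(E)+\tfrac18+\eps np=P_0^{\otimes n}(E)+\tfrac14 .
\]
One of $P_0^{\otimes n}(E)$ and $\bar P(E^c)$ is thus at least $3/8$. The risk under $P_0$, or under some $P_\sigma$, is at least $3\tau_1/16\ge c\rho(h)$.

For the other two terms of $\cR$, compare $P^0$ with $P^\vartheta$. Their Kullback--Leibler divergence $\mathrm{KL}(P^\vartheta\,\Vert\,P^0)$ is at most $\vartheta^2$. If $\vartheta=1/(2\sqrt n)$, Pinsker's inequality shows that the two output laws are within total variation distance $1/2$. If $\vartheta=1/(n\eps)\le1$, the datasets can be coupled to differ in $n\vartheta/2$ records on average, and privacy gives the same conclusion. In both cases, the argument above shows that one of the two risks is at least $\vartheta/8$. The largest of our three lower bounds is at least $c\cR$. \qed

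\subsection{Proof of Theorem~\ref{t:adapt}}

Take $\eta=L'h$, so that $\eps np=L'/8$ and $\tau_1\ge c\rho(L'h)\ge c\rho(h)$. Let $E=\{\hat\tau\ge\tau_1/2\}$. Markov's inequality gives $P_0^{\otimes n}(E)\le2w/\tau_1$, and it shows that $N_{\rm key}>4np$ has probability at most $1/4$. Under $\eps$-DP, changing at most $4np$ records multiplies probabilities by at most $e^{4\eps np}=e^{L'/2}$. By Lemma~\ref{l:coup},
\[
\bar P(E)\le\frac18+\frac14+e^{L'/2}\,\frac{2w}{\tau_1}\le\frac38+C\Big(e+\frac{\rho(h)}w\Big)^{1/2}\frac w{\rho(h)} .
\]
If $C_1$ is large enough, the right side is at most $1/2$. The risk under some $P_\sigma$ is then at least $\tau_1/4\ge c\rho(L'h)$. \qed

\section{Harmonic ensembles and confidence intervals}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{c:harm}]
For a propensity-based learner, put $v=\hat\alpha-\alpha$. At each $x$,
\[
4(\hat\pi-\pi)^2\le\frac{(\hat\pi-\pi)^2}{\hat\pi(1-\hat\pi)}=\frac{\pi^2}{\hat\pi}+\frac{(1-\pi)^2}{1-\hat\pi}-1=\pi^2v(1,x)-(1-\pi)^2v(0,x).
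\]
The right side is linear in $v$. Its expectation over the fit and over $X$ is at most $\|\E v\|\le r_\pi$. Since $|v|\le B^2|\hat\pi-\pi|$, we obtain $\E\|v\|^2\le B^4r_\pi$.

Take $s_\mu=\sqrt Kr_\mu$. For the upper bound, apply Theorem~\ref{t:main}(a) with $s_\pi=\min\{\sqrt Kr_\pi,B^2\sqrt{r_\pi}\}$, which we have just shown to be valid. For the lower bound, apply Theorem~\ref{t:main}(b) to the subclass with $s_\pi=\min\{\sqrt Kr_\pi,\sqrt{r_\pi}\}$. As $\sqrt{Kh}=1/\sqrt\eps$, the factor $b_\mu(h)$ is as stated. For both choices, $b_\pi(h)$ has order
\[
r_\pi+\min\{r_\pi/\sqrt\eps,\ \sqrt{r_\pi h},\ h\}.
\]
Dropping the last entry changes this by a factor of at most two, because $h<\sqrt{r_\pi h}$ implies $\sqrt{r_\pi h}<r_\pi$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:ci}]
We have $h\le1/\log n$. In both cases $\psi(h)=o(n^{-1/2})$ and $1/n\le w=o(n^{-1/2})$, so Theorem~\ref{t:util} applies for large $n$. In case (i), $L\le2$. In case (ii), $L\le2\log\log n$ for large $n$. Either way $\psi(Lh)=o(n^{-1/2})$, and so $\sqrt n\,\E|\tdp-\hat\tau^\star|\to0$. The oracle scores are bounded and $\liminf V^\star>0$, so Lindeberg's theorem gives the normal limit.

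By boundedness and overlap, the $L_2(P)$ distance between $\Gamma(\cdot\,;\tilde\mu,\tilde\alpha)$ and $\Gamma(\cdot\,;\mu^\star,\alpha^\star)$ is at most $C(\|\tilde\mu-\mu^\star\|+\|\tilde\alpha-\alpha^\star\|)$. By \eqref{eq:sub}, this has mean at most $C\bar r$. Group $0$ is independent of $(\tilde\mu,\tilde\alpha)$, so
\[
\E\big|\hat W-(V^\star+\tau^2)\big|\le C(\bar r+n^{-1/2})\to0 .
\]
The Laplace noise has scale $O(h)\to0$, and $\tdp^2-\tau^2\to0$ in probability. Hence $\Vdp-V^\star\to0$ in probability, and the coverage statement follows from Slutsky's lemma.
\end{proof}

\end{document}
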